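# No-Rejection Learning without Realizability: Optimal Error Bounds for Regression with Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with rejection (RwR), a rejector either lets a regressor predict or defers the sample at a cost. Li, Liu, Sun and Wang showed that if the regressor is trained first and the rejector second, the excess risk is at most a prediction error plus a calibration error. Their bound need not vanish even when the two function classes contain a Bayes-optimal pair. We give a two-step learner that competes with the best pair in the two classes, with no realizability condition and with one regressor for all costs. Its regret is at most the minimax regret of ordinary regression plus $O(\sqrt{d/n})$, where $d$ is the VC dimension of the rejector class. Both terms are necessary, and the second improves under a margin condition. For kernel regressors of norm $B$, we also determine the price of computation: with $Q$ calls to a classification oracle for the rejector class, the optimal regret has order $B\sqrt{d/(n\log Q)}$ over a range of $Q$ extending from polynomial to exponential.

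## 1 Introduction

A prediction system that works alongside a human expert has to learn what to predict and when to defer. The two tasks are coupled, since the best regressor depends on which samples are accepted, and the best rejector depends on the regressor. The joint loss is nonconvex, and its minimizer changes with the deferral cost.

Li et al. (2023) avoid this coupling by *no-rejection learning*. They fit a regressor $\hat f$ under the squared loss, estimate its conditional risk $R(\hat f,x)=\mathbb E[(\hat f(X)-Y)^2\mid X=x]$ by a calibrator $\hat R$, and defer when $\hat R$ exceeds the cost. With $f^*$ the conditional mean, their main theorem states that

$$
\text{excess risk}\ \le\ \underbrace{\mathbb E\big[(\hat f(X)-f^*(X))^2\big]}_{\text{prediction error}}+\underbrace{\mathbb E\big|\hat R(\hat f,X)-R(\hat f,X)\big|}_{\text{calibration error}} .\tag{1}
$$

Both errors are measured on the whole feature space. Thus (1) is small only if the mean and the conditional risk are modelled well everywhere, including on the samples that will be deferred. We ask whether the regressor can still be trained first, without knowing the cost, when nothing of this kind is assumed.

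### 1.1 Our Contribution

Let $\mathcal F$ be any regressor class, let $\mathcal G$ be a rejector class of VC dimension $d$, and let the target be bounded. Theorem 1 replaces (1) by

$$
\mathbb E[\text{excess risk}]\ \le\ \Delta_c+\rho_{n/3}(\mathcal F)+C\sqrt{d/n}.
$$

Here $\Delta_c$ is the excess risk of the best pair in $\mathcal F\times\mathcal G$, and $\rho$ is the minimax regret of ordinary regression over $\mathcal F$. The term $\Delta_c$ is at most the smallest value that the right side of (1) can take within the two classes. It can be zero while every regressor trained without $\mathcal G$ has constant excess risk, even with a perfect calibrator (Proposition 1). Neither of the other two terms can be removed (Theorem 2).

For kernel regressors, joint optimization is also unnecessary computationally. An oracle for $\mathcal G$ alone suffices, and Theorem 3 gives matching upper and lower bounds on the regret attainable with a given number of calls. Lastly, we derive nonparametric rates that need no smoothness of the mean on the rejected region, and we treat a fixed rejection budget.

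### 1.2 Related Literature

**Regression with Rejection.** Zaoui et al. (2020) identify the Bayes-optimal pair and prove rates for nearest neighbors when the mean and the variance are globally Lipschitz. Cheng et al. (2023) analyze a nonconvex surrogate for joint learning. Mao et al. (2024) prove consistency bounds for one-stage and two-stage deferral. Like (1), their two-stage bound charges the regression error on the whole space. To our knowledge, no earlier two-step RwR method competes with the best pair in arbitrary classes.

**Multi-Group Learning.** We view each acceptance region as a group in the sense of Rothblum and Yona (2021). Our aggregation step is the sleeping-experts method of Freund et al. (1997), applied to groups by Blum and Lykouris (2020) and Tosh and Hsu (2022). Sun et al. (2026) study fast rates in this setting, and Acharya et al. (2024) aggregate one base learner per group. We claim no novelty for that step. We use it to reduce RwR to unweighted regression, with leading constant one and for an arbitrary class $\mathcal F$.

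Deng et al. (2024) give multi-group learners that use a joint oracle over groups and hypotheses, and Okoroafor (2026) gives sample-optimal learners that use an ERM oracle. Our oracle algorithm uses the random-playout potentials of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). The new ingredients in Theorem 3 are a relaxation that needs only an oracle for $\mathcal G$, and the matching lower bound.

## 2 Problem Setup

We observe $n=3m$ independent samples from a distribution $\mathcal P$ on $\mathcal X\times[0,1]$, split into blocks $S_1,S_2,S_3$ of size $m$. A regressor is a map $f:\mathcal X\to[0,1]$. A rejector is a map $r:\mathcal X\to\{0,1\}$, where $r=1$ means acceptance. For a cost $c\in[0,1]$, the RwR loss is

$$L_c(f,r)=\mathbb E\big[r(X)(f(X)-Y)^2+(1-r(X))c\big].$$

Write $f^*(x)=\mathbb E[Y\mid X=x]$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $r^*=\mathbf 1\{\sigma^2\le c\}$. Conditioning on $X$ gives the identity of Zaoui et al. (2020),

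$$
\mathcal E_c(f,r):=L_c(f,r)-L_c(f^*,r^*)=\mathbb E\big[r\,(f-f^*)^2\big]+\mathbb E\big[|\sigma^2-c|\,\mathbf 1\{r\ne r^*\}\big].\tag{2}
$$

The classes $\mathcal F$ and $\mathcal G$ are nonempty, and $\mathcal G$ has VC dimension at most $d$, where $1\le d\le m$. We make the usual measurability assumptions. Set

$$
\Delta_c=\inf_{f\in\mathcal F,\,r\in\mathcal G}\mathcal E_c(f,r),\qquad \tau=\frac{d\log(em/d)}{m}.
$$

Note that $\log(em)/m\le\tau\le\min\{1,2\sqrt{d/m}\}$. The *regret* of a learned pair is $\mathbb E\,\mathcal E_c(\hat f,\hat r)-\Delta_c$.

For a distribution $\mathcal Q$ on $\mathcal X\times[0,1]$, let $\ell_{\mathcal Q}(f)=\mathbb E_{\mathcal Q}(f(X)-Y)^2$. The minimax regret of ordinary regression is

$$
\rho_m(\mathcal F)=\inf_{\mathcal A}\ \sup_{\mathcal Q}\Big\{\mathbb E_{S\sim\mathcal Q^m}\,\ell_{\mathcal Q}(\mathcal A(S))-\inf_{f\in\mathcal F}\ell_{\mathcal Q}(f)\Big\}.
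$$

The output of $\mathcal A$ need not lie in $\mathcal F$. We fix an algorithm $\mathcal A$ whose worst-case regret is at most $\rho_m(\mathcal F)+1/m$. Any other regression algorithm may be used, with its own worst-case regret in place of $\rho_m(\mathcal F)$.

The letter $C$ denotes absolute constants. The constants $C'$ and $\kappa>0$ may depend on the parameters of the stated assumptions. All of them may change from line to line.

## 3 Consistency without Realizability

### 3.1 Challenge of Learning $f$ before $r$

Least squares over $\mathcal F$ ignores $\mathcal G$, and it returns a member of $\mathcal F$. Each of these features has to be given up.

**Proposition 1.**

(a) *Let $c=1/5$ and let $\mathcal F$ consist of the constants $0$ and $1$. For every $n$ there is a finite $\mathcal X$ with the following property. For every method of training $\hat f$ that is not given $\mathcal G$, there are $\mathcal P$ and a one-element class $\mathcal G$ such that $\Delta_c=0$ and $\mathbb E\inf_r\mathcal E_c(\hat f,r)\ge1/50$. The infimum is over all rejectors.*

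(b) *There are $\mathcal P,\mathcal F,\mathcal G$ such that any $\hat f\in\mathcal F$ chosen without knowledge of the cost has regret at least $1/16$ at $c=1/4$ or at $c=3/4$, whatever rejector follows it.*

In part (a), the rejected samples mask the signal in the accepted ones. No choice of regression model or calibrator repairs this unless $\mathcal G$ is used.

### 3.2 One Regressor for All Rejectors

Our learner keeps the order of no-rejection learning: the regressor is finished before a cost is specified or a rejector is selected. It departs from least squares in the two ways that Proposition 1 requires.

**Algorithm 1 (Two-step learning without realizability).**

1. *Candidates.* Fix any $x_0\in\mathcal X$. Let $\mathcal G_1\subseteq\mathcal G$ contain one representative of each labeling that $\mathcal G$ induces on $S_1$. For $r\in\mathcal G_1$ and $y\in\{0,1/m,\dots,1\}$, replace every sample of $S_1$ rejected by $r$ with $(x_0,y)$, and run $\mathcal A$ to obtain $f_{r,y}$. List the pairs $(f_{r,y},r)$ as $(f_j,r_j)$, $j=1,\dots,J$.

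2. *Regressor.* Set $w_{1,j}=1/J$. For the samples $(X_t,Y_t)$, $t=1,\dots,m$, of $S_2$, define
$$g_t(x)=\frac{\sum_jw_{t,j}r_j(x)f_j(x)}{\sum_jw_{t,j}r_j(x)}\qquad(\text{with }0/0=1/2),$$
$$w_{t+1,j}=w_{t,j}\exp\Big\{\tfrac12r_j(X_t)\big[(g_t(X_t)-Y_t)^2-(f_j(X_t)-Y_t)^2\big]\Big\}.$$
Output $\hat f=\frac1m\sum_tg_t$.

3. *Rejector.* Given $c$, output $\hat r_c\in\mathcal G_1$ minimizing $\sum_{(X,Y)\in S_3}r(X)\big[(\hat f(X)-Y)^2-c\big]$.

**Proposition 2.** *Fix $f\in\mathcal F$ and $r\in\mathcal G$, and let $r'\in\mathcal G_1$ be the representative of $r$. For every $\mathcal P$ and $c$,*

$$\max\big\{\mathbb E L_c(\hat f,r),\ \mathbb E L_c(\hat f,r')\big\}\le L_c(f,r)+\rho_m(\mathcal F)+C\tau .$$

*If $\mathcal G$ is finite, one may instead take $\mathcal G_1=\mathcal G$ and $r'=r$, and replace $\tau$ by $\log((m+1)|\mathcal G|)/m$.*

Under weak realizability, that is, $f^*\in\mathcal F$, Li et al. (2023) observe that one regressor is optimal for every rejector. Proposition 2 recovers this property for the rejectors in $\mathcal G$, up to estimation error, without that condition.

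## 4 Error Bounds for Two-Step Learning

### 4.1 Upper Bound

The *margin condition* with exponent $\alpha\ge0$ (cf. Tsybakov, 2004) is

$$\mathbb P\big(|\sigma^2(X)-c|\le t\big)\le Mt^\alpha\quad\text{for all }t>0.\tag{3}$$

**Theorem 1.** *For all $\mathcal P,\mathcal F,\mathcal G$ and $c$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E_c(\hat f,\hat r_c)\le\Delta_c+\rho_m(\mathcal F)+C\sqrt{d/m}.\tag{4}$$

*If (3) holds with $\alpha>0$, then the same algorithm satisfies*

$$\mathbb E\,\mathcal E_c(\hat f,\hat r_c)\le\Lambda+C'\Big(\sqrt{\Lambda^{\alpha/(1+\alpha)}\,\tau}+\tau^{\frac{1+\alpha}{2+\alpha}}\Big),\qquad \Lambda=\Delta_c+\rho_m(\mathcal F),\tag{5}$$

*where $C'$ depends only on $M$ and $\alpha$.*

We compare this with (1) in three respects.

First, take any $f\in\mathcal F$ and any calibrator whose induced rejector lies in $\mathcal G$. By (1), their prediction error plus calibration error is at least $\Delta_c$. So (4) matches the most favorable instance of (1), up to the two estimation terms. If $r^*\in\mathcal G$, then (2) gives $\Delta_c\le\inf_{f\in\mathcal F}\mathbb E[r^*(f-f^*)^2]$. Misspecification on the rejected region then costs nothing, and no model of the conditional risk is needed.

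Second, the regressor class enters at its ordinary regression rate. For finite $\mathcal F$, the regret is $O(\log|\mathcal F|/n+\sqrt{d/n})$. For linear functions of $k$ features it is $O(k/n+\sqrt{d/n})$, since $\rho_m=O(k/m)$ (Forster and Warmuth, 2002). Uniform convergence for joint learning gives the square roots of these first terms.

Third, (5) can be faster than $n^{-1/2}$, and the algorithm does not need to know $\alpha$. The remainder has the form familiar from aggregation of classifiers (Lecué, 2007).

### 4.2 Lower Bound

Let $V_n(c)$ be the minimax regret over all $\mathcal P$. The learner may know $c$, train jointly, and output any pair.

**Theorem 2.** *Suppose that $\mathcal F$ contains the constant $1/2$, and that $\mathcal G$ contains the constant $1$ and has VC dimension exactly $d$. Then*

$$\max\Big\{\rho_n(\mathcal F),\ \tfrac1{96}\sqrt{d/n}\Big\}\ \le\ \sup_cV_n(c)\ \le\ \rho_{n/3}(\mathcal F)+C\sqrt{d/n}.$$

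*If $d\ge2$, $\alpha>0$ and $c=1/8$, then every learner has regret at least $\frac1{96}\big((d-1)/n\big)^{(1+\alpha)/(2+\alpha)}$ for some $\mathcal P$ that satisfies $\Delta_c=0$ and (3) with $M=8^\alpha$.*

Thus, in the worst case over costs, (4) is optimal for every such pair of classes, up to constant factors in the regret and the sample size. The last term of (5) is optimal up to the logarithm in $\tau$.

## 5 Learning with a Rejector Oracle

Algorithm 1 enumerates up to $(em/d)^d$ rejectors. Suppose now that $\mathcal G$ is available only through a weighted classification oracle. Given points $x_i$ and real weights $u_i$, the oracle returns some $r\in\mathcal G$ maximizing $\sum_iu_ir(x_i)$. We count the calls used for training and for answering one test point.

Let $K$ be a positive semidefinite kernel with $K(x,x)\le1$. Let $B\ge1$, and let $\mathcal F$ consist of the $[0,1]$-valued functions of norm at most $B$ in the Hilbert space of $K$.

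**Theorem 3.**

(a) *For each integer $1\le q\le d$, there is a two-step learner that makes $O(5^qn^5)$ oracle calls, whose regressor does not depend on $c$, and which satisfies, for all $\mathcal P$ and $c$,*
$$\mathbb E\,\mathcal E_c(\hat f,\hat r_c)\le\Delta_c+C\sqrt{\frac dn\Big(1+\frac{B^2}q\Big)}.$$

(b) *There is an absolute constant $C_0$ such that the following holds if $n\ge\max\{2,B^2d^2\}$ and $n\le Q\le e^{d/C_0}$. There are a finite $\mathcal X$ and a kernel such that every randomized learner making at most $Q$ calls satisfies*
$$\mathbb E\,\mathcal E_{1/4}(\hat f,\hat r)\ge\Delta_{1/4}+\frac B{1280}\sqrt{\frac d{n\log Q}}$$
*for some $\mathcal P$, some $\mathcal G$ of VC dimension at most $d$, and some oracle for $\mathcal G$.*

With $q=1$ and constant $B$, polynomially many calls give regret $O(\sqrt{d/n})$ against the *global* minimum of the nonconvex joint loss. With $q=d$, the regret is $O(\sqrt{(d+B^2)/n})$.

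Between these extremes, take $q$ to be a small multiple of $\log Q$. For $n\ge\max\{2,B^2d^2\}$ and $n^6\le Q\le\exp(\min\{d/C_0,B^2\})$, the two parts then show that the optimal regret is

$$\Theta\Big(B\sqrt{d/(n\log Q)}\Big).$$

The two complexities $B^2$ and $d$ therefore add when computation is free. Under a polynomial oracle budget they multiply, up to a logarithm, whether or not the learner is two-step.

The idea behind (a) is to split the kernel spectrum into blocks of $q$ directions and let each block use its own rejector. This enlarges the comparison class, but it can then be searched one block at a time.

## 6 Learning the Rejector

### 6.1 Fixed Cost

Let $\mathcal X\subseteq[0,1]^D$. Assume that the ball of radius $t\le1$ around any $x\in\mathcal X$ has probability at least $\mu t^D$, where $\mu>0$. Assume also that $\sigma^2$ is $s$-Hölder for some $s\in(0,1]$.

Put $h=m^{-1/(2s+D)}$ and partition $\mathcal X$ into the Voronoi cells of a maximal $h$-separated set. Let $\mathcal G_1=\mathcal G$ consist of all unions of cells. With ties accepted, Step 3 is a histogram version of the calibrator of Li et al. (2023).

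**Proposition 3.** *If (3) holds with $\alpha\in[0,1]$, then for any $\mathcal F$,*

$$\mathbb E\,\mathcal E_c(\hat f,\hat r_c)\le2\inf_{f\in\mathcal F}\mathbb E\big[r^*(f-f^*)^2\big]+2\rho_m(\mathcal F)+C'm^{-\frac{s(1+\alpha)}{2s+D}}.$$

*Suppose in addition that $f^*$ agrees on $\{\sigma^2\le c\}$ with a $[0,1]$-valued function in a given $\beta$-Hölder ball on $[0,1]^D$. Then a suitable $\mathcal F$ gives excess risk $O\big(n^{-2\beta/(2\beta+D)}+n^{-s(1+\alpha)/(2s+D)}\big)$.*

For $\beta=s=1$ this is $O(n^{-2/(2+D)}+n^{-(1+\alpha)/(2+D)})$. That bound also holds for $\alpha>1$, where the first term dominates and we can use exponent $1$ in (3). The bound of Zaoui et al. (2020, Theorem 2) has an extra factor $(\log n)^{1+\alpha}$ on the second term and needs $f^*$ to be Lipschitz everywhere. Here $f^*$ is arbitrary on the rejected region. Their result differs in also estimating $c$ from a rejection rate and in allowing Gaussian noise.

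### 6.2 Fixed Budget

The regressor of Algorithm 1 also serves when at most a fraction $\gamma\in(0,1)$ of the samples may be deferred. The objective is then the machine loss $L_0$.

Let $P_m$ denote averaging over $S_3$. Choose $\tilde r\in\mathcal G_1$ to minimize $P_m[r(\hat f-Y)^2]+(P_m(r=0)-\gamma)_+$. Count the number $T$ of rejections by $\tilde r$ among $m$ further unlabeled features, and put $\tilde\pi=(T+1)/(m+1)$. The final rejector $\hat r$ carries out each rejection of $\tilde r$ with probability $\min\{1,\gamma/\tilde\pi\}$ and accepts otherwise.

**Proposition 4.** *Over the data, the randomization and the test point, $\mathbb P(\hat r(X)=0)\le\gamma$, and*

$$\mathbb E L_0(\hat f,\hat r)\le\inf\big\{L_0(f,r):f\in\mathcal F,\ r\in\mathcal G,\ \mathbb P(r=0)\le\gamma\big\}+\rho_m(\mathcal F)+C\sqrt{d/m}.$$

## 7 Conclusion

Training the regressor before the rejector needs no realizability condition and attains the minimax rate, provided the regressor may use the rejector class and leave the regressor class. For kernel regressors, the statistical price of limited oracle access can be determined up to constants. Our bounds hold in expectation and, unlike the deterministic inequality (1), assume a bounded target. We leave open the logarithm in (5) and the oracle trade-off for general $\mathcal F$.

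## Appendix A. Auxiliary Lemmas

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs, and $\|\cdot\|$ is the Euclidean or operator norm.

**Lemma 1.**

(a) *$\mathcal G$ induces at most $(em/d)^d$ labelings of $m$ points. If $r\in\mathcal G$ is fixed and $r'\in\mathcal G$ agrees with $r$ on $m$ i.i.d. features, then $\mathbb E\,\mathbb P_X(r'\ne r)\le C\tau$.*

(b) *For fixed points $x_t$ and $a\in\mathbb R^m$, let $W=\max_{r\in\mathcal G}|\sum_t\varepsilon_ta_tr(x_t)|$. Then $\mathbb EW\le C\sqrt d\,\|a\|$, and $\mathbb P(W>\mathbb EW+u\|a\|)\le e^{-u^2/2}$ for $u>0$.*

*Proof.* Part (a) is Sauer's lemma together with the integrated tail bound of Blumer et al. (1989) for consistent hypotheses. For (b), Haussler (1995) bounds the $L^2$ covering number of $\mathcal G$ at scale $\delta\le1$ by $(C/\delta)^{2d}$ under any probability measure. Apply Dudley's integral with the measure proportional to $a_t^2$. The tail bound is the bounded differences inequality. ∎

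The next lemma uses the splitting of a Rademacher sum into its large and small coefficients, as in Montgomery-Smith (1990).

**Lemma 2.** *Let $l\ge1$ and $N\ge2l$ be integers. There is a set $\Sigma\subseteq\{\pm1\}^N$ with $|\Sigma|\le22^l(N+1)^2$ and the following property. Suppose a random vector $s^\circ\in\{\pm1\}^N$ satisfies $\mathbb Ee^{\langle u,s^\circ\rangle}\le e^{V\|u\|^2/2}$ for all $u\in\mathbb R^N$. Then for every fixed $u$,*

$$\mathbb P\Big(\langle u,s^\circ\rangle>\max_{s\in\Sigma}\langle u,s\rangle\Big)\le2e^{-l/(8V)}.$$

*Proof.* Rank the coordinates of $u$ by decreasing absolute value. Let $T$ be the first $l$ coordinates, let $w=\min_{i\in T}|u_i|$, and let $\nu$ be the Euclidean norm of the coordinates of rank above $2l$. Put

$$t(u)=\sum_{i\in T}|u_i|+\tfrac12\sqrt l\,\nu .$$

Split the coordinates outside $T$ into $l$ groups according to their rank modulo $l$. By monotonicity, each group has squared norm at least $\nu^2/l$. A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. So the Paley–Zygmund inequality and symmetry give $\mathbb P(Z\ge\frac12\sqrt{\mathbb EZ^2})\ge3/32$. Requiring this event in every group, and matching signs on $T$, gives

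$$\mathbb P\big(\langle u,\varepsilon\rangle\ge t(u)\big)\ge2^{-l}(3/32)^l\ge22^{-l}.$$

By Sauer's lemma, halfspaces cut out at most $2^{(N+1)^2}$ subsets of the cube. A sample of $22^l(N+1)^2$ uniform points misses a given subset of measure at least $22^{-l}$ with probability at most $e^{-(N+1)^2}$. Hence some such sample $\Sigma$ has $\max_{s\in\Sigma}\langle u,s\rangle\ge t(u)$ for all $u$.

Take $\operatorname{sign}(0)=1$. By the Chernoff bound, each of the inequalities

$$\sum_{i\in T}\operatorname{sign}(u_i)s_i^\circ\le\frac l2,\qquad\sum_{i\notin T}u_is_i^\circ\le\frac{\sqrt l}2\|u_{T^c}\|$$

fails with probability at most $e^{-l/(8V)}$. The first forces at least $l/4$ sign mismatches on $T$, so that $\sum_Tu_is_i^\circ\le\sum_T|u_i|-lw/2$. Since $\|u_{T^c}\|\le\sqrt l\,w+\nu$, the two together give $\langle u,s^\circ\rangle\le t(u)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 1

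Part (a). Let $X$ be uniform on $5(n+1)^2$ points. Draw a fair bit $b$, and a set $A$ containing each point independently with probability $1/4$. On $A$, let $Y=b$. Off $A$, let $Y=b$ with probability $1/3$ and $Y=1-b$ otherwise. The variance off $A$ is $2/9>c$, so $\mathcal G=\{\mathbf 1_A\}$ gives $\Delta_c=0$.

With probability at least $9/10$, the $n$ training features and the test feature $X$ are distinct. Given such features, the training labels are fair bits, because $\frac14+\frac34\cdot\frac13=\frac12$, and they are independent of $(b,\mathbf 1_A(X))$.

For any rejector, the conditional excess loss at $X$ is at least $\mathbf 1_A(X)\min\{(\hat f(X)-b)^2,c\}$. The minimum equals $c$ for at least one value of $b$. The average excess risk is therefore at least $\frac9{10}\cdot\frac14\cdot\frac c2>\frac1{50}$, and some $(b,A)$ attains at least the average.

Part (b). Let $X$ be uniform on two points, $Y=0$ and $\mathcal F=\{(0,1),(\frac12,\frac12)\}$, and let $\mathcal G$ contain all rejectors. With their best rejectors, the two regressors have losses $\frac18$ and $\frac14$ at $c=\frac14$, and losses $\frac38$ and $\frac14$ at $c=\frac34$. The regrets at the two costs thus sum to at least $1/8$. ∎

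### B.2 Proof of Proposition 2

Let $y$ be a grid point nearest to $f(x_0)$. Let $\mathcal Q$ be the law of the pair that equals $(X,Y)$ if $r(X)=1$ and $(x_0,y)$ otherwise. For every regressor $g$,

$$\ell_{\mathcal Q}(g)=L_0(g,r)+\mathbb P(r=0)\,(g(x_0)-y)^2 .$$

Since $r'$ and $r$ agree on $S_1$, the input that produces $f_{r',y}$ is an i.i.d. sample from the fixed distribution $\mathcal Q$. The guarantee of $\mathcal A$ gives

$$\mathbb EL_c(f_{r',y},r)\le L_c(f,r)+\rho_m(\mathcal F)+m^{-1}+m^{-2}.\tag{6}$$

The map $p\mapsto e^{-(p-Y_t)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, the total weight of the indices with $r_j(X_t)=1$ does not increase in round $t$. The other weights are unchanged. Hence $w_{m+1,j}\le1$, that is,

$$\sum_tr_j(X_t)\big[(g_t(X_t)-Y_t)^2-(f_j(X_t)-Y_t)^2\big]\le2\log J\quad\text{for all }j.$$

The function $g_t$ depends only on $S_1$ and on earlier samples of $S_2$. Taking expectations and using convexity,

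$$\mathbb E\big[L_c(\hat f,r_j)\mid S_1\big]\le L_c(f_j,r_j)+\frac{2\log J}m.\tag{7}$$

By Lemma 1(a), $\log J\le2m\tau$. Apply (7) to the pair $(f_{r',y},r')$. For every $g$ we have $|L_c(g,r)-L_c(g,r')|\le\mathbb P_X(r\ne r')$, and the right side has expectation at most $C\tau$. Combining this with (6) proves both bounds. In the finite case, $r'=r$ and $J=(m+1)|\mathcal G|$. ∎

Running Step 2 on the pairs $(f,1)$, $f\in\mathcal F$, also gives the known bound $\rho_m(\mathcal F)\le2\log|\mathcal F|/m$.

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 1

Choose $(f,r)\in\mathcal F\times\mathcal G$ with $\mathcal E_c(f,r)\le\Delta_c+\tau$. Write $e'=\mathcal E_c(\hat f,r')$ and $\hat e=\mathcal E_c(\hat f,\hat r_c)$. Proposition 2 gives $\mathbb Ee'\le\Lambda+C\tau$.

Condition on $S_1,S_2$, and put $z=(\hat f(X)-Y)^2-c\in[-1,1]$. Let $P$ and $P_m$ denote the population and $S_3$ averages. By Step 3,

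$$\hat e-e'\le(P-P_m)\big[(\hat r_c-r')z\big].\tag{8}$$

Symmetrization and Lemma 1(b) bound the expectation of the right side by $C\sqrt{d/m}$. This proves (4).

Now assume (3), and let $\theta=\alpha/(1+\alpha)$. For any rejector $g$ and any $t>0$, identity (2) gives $\mathcal E_c(\hat f,g)\ge t\,(P(g\ne r^*)-Mt^\alpha)$. Optimizing over $t$ gives

$$P(g\ne r^*)\le C'\mathcal E_c(\hat f,g)^\theta .$$

Let $Z\ge0$ be the least number such that

$$(P-P_m)[(g-r')z]\le\sqrt{Z\,P(g\ne r')}+Z\quad\text{for all }g\in\mathcal G_1.$$

Bernstein's inequality and a union bound give $\mathbb P\big(Z>2(\log|\mathcal G_1|+u)/m\big)\le e^{-u}$. Hence $\mathbb EZ\le C\tau$.

Put $x=(\hat e-e')_+$. Then $P(\hat r_c\ne r')\le C'(e'^\theta+x^\theta)$, so (8) yields

$$x\le C'\big(\sqrt{Ze'^\theta}+\sqrt{Zx^\theta}\big)+Z .$$

Take full expectations and use the Cauchy–Schwarz and Jensen inequalities:

$$\mathbb Ex\le C'\Big(\sqrt{\tau(\Lambda+\tau)^\theta}+\sqrt{\tau(\mathbb Ex)^\theta}+\tau\Big).$$

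By Young's inequality, the middle term together with its constant is at most $\frac12\mathbb Ex+C'\tau^{1/(2-\theta)}$. Moreover $\tau\le\tau^{(1+\theta)/2}\le\tau^{1/(2-\theta)}$, because $(1+\theta)(2-\theta)\ge2$. Since $\hat e\le e'+x$ and $1/(2-\theta)=(1+\alpha)/(2+\alpha)$, this proves (5). ∎

### C.2 Proof of Theorem 2

The upper bound is (4).

Let $c=1/4$. For any learned pair, the regressor $g=\hat r\hat f+(1-\hat r)/2$ satisfies $\ell_{\mathcal P}(g)\le L_c(\hat f,\hat r)$. Since $1\in\mathcal G$, we also have $\inf_{\mathcal F\times\mathcal G}L_c\le\inf_{\mathcal F}\ell_{\mathcal P}$. Hence $V_n(1/4)\ge\rho_n(\mathcal F)$.

For $c=1/8$ we use Assouad's method. Given $X=x$, let $Y$ be a fair bit with probability $\eta(x)$, and let $Y=1/2$ otherwise. Then $f^*=1/2$ and $|\sigma^2-c|=|2\eta-1|/8$.

Take $d$ points shattered by $\mathcal G$. Let $k=d$ if $\alpha=0$, and $k=d-1$ if $\alpha>0$. Set $t=\frac13(k/n)^{1/(2+\alpha)}$. Give each of $k$ points mass $t^\alpha/k$ and $\eta=(1\pm t)/2$, with independent uniform signs. Put any remaining mass on the last point, with $\eta=0$. Shattering gives $\Delta_c=0$, and (3) holds with $M=8^\alpha$.

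Two sample distributions that differ in one sign have Kullback–Leibler divergence at most $3nt^{2+\alpha}/k\le1/3$. By Pinsker's inequality, any learned rejector disagrees with $r^*$ at each of the $k$ points with average probability at least $1/4$. By (2), the average regret is at least

$$t^{1+\alpha}/32\ge\tfrac1{96}(k/n)^{(1+\alpha)/(2+\alpha)}.$$

The case $\alpha=0$ completes the first claim, and the case $\alpha>0$ is the second. ∎

## Appendix D. Proofs of Section 5

### D.1 Proof of Theorem 3(a)

We first consider a game in which $x_1,\dots,x_m$ are known in advance, and the label $y_t\in[0,1]$ is revealed after the prediction $p_t$.

*Step 1: the relaxation.* Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the Gram matrix, with orthonormal eigenvectors $\phi_j$. Put $\mu_j=\min\{B^2\lambda_j,m\}$. Split the indices into consecutive blocks of size $q$, the last possibly shorter. For a block $b$, let $A_b$ be the matrix with columns $\sqrt{\mu_j}\,\phi_j$, $j\in b$.

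The largest $\mu_j$ in a block is at most the average over the preceding block, and $\sum_j\lambda_j\le m$. With $e_t$ the coordinate vectors, we therefore have

$$\sum_b\|A_b\|^2\le m(1+B^2/q),\qquad\sum_b\|A_b^\top e_t\|^2\le B^2K(x_t,x_t)\le B^2.\tag{9}$$

For $f\in\mathcal F$, the vector of values is $\sum_{j:\lambda_j>0}\alpha_j\phi_j$, where $\sum\alpha_j^2/\lambda_j\le B^2$ and $\sum\alpha_j^2\le m$. Thus $\sum\alpha_j^2/\mu_j\le2$, and the vector equals $\sum_bA_b\zeta_b$ with $\sum_b\|\zeta_b\|^2\le2$.

Let $Z_b$ be a $\frac12$-net of the unit sphere in $\mathbb R^{|b|}$, with $|Z_b|\le5^q$. Define

$$\Phi(u)=\max_{r\in\mathcal G}\sum_tu_tr(x_t),\qquad N_b(v)=\max_{z\in Z_b}\max_{r\in\mathcal G}\sum_tv_t(A_bz)_t\,r(x_t),\qquad\Psi(v)=\Big(8\sum_bN_b(v)^2\Big)^{1/2}.$$

These functions can be evaluated with $O(5^qm)$ oracle calls. By the net property, $N_b(v)\ge\frac12\|A_b^\top(v_tr(x_t))_{t\le m}\|$ for every $r\in\mathcal G$. Cauchy–Schwarz then gives

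$$\sum_tv_tr(x_t)f(x_t)\le\Psi(v)\qquad\text{for all }f\in\mathcal F,\ r\in\mathcal G.\tag{10}$$

Both $\Phi$ and $\Psi$ are convex and positively homogeneous. Moreover $\Phi(\pm e_t)\le1$, and $\Psi(\pm e_t)\le3B$ by (9). Lemma 1(b) and a union bound over $Z_b$ give $\mathbb EN_b(\varepsilon)^2\le C(d+q)\|A_b\|^2$. Since $q\le d$,

$$\mathbb E[\Phi(\varepsilon)+\Psi(\varepsilon)]\le C\Gamma,\qquad\Gamma:=\sqrt{md(1+B^2/q)}.\tag{11}$$

*Step 2: the predictions.* Put $u_t=p_t(p_t-y_t)$ and $v_t=y_t-p_t$. Both lie in $[-1,1]$ when $p_t\in[0,1]$. Define

$$U_t=\mathbb E_\varepsilon\big[\Phi(u_{\le t},\varepsilon_{>t})+\Psi(v_{\le t},\varepsilon_{>t})\big],$$

$$a_t=\tfrac12\mathbb E_\varepsilon\big[\Phi(u_{<t},1,\varepsilon_{>t})-\Phi(u_{<t},-1,\varepsilon_{>t})\big],$$

and define $b_t$ like $a_t$, using $\Psi$ and $v$. A convex function on $[-1,1]$ lies below its chord, so

$$U_t\le U_{t-1}+a_tu_t+b_tv_t=U_{t-1}+(p_t-y_t)(a_tp_t-b_t).$$

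Estimate $a_t$ and $b_t$ by averages $\hat a_t,\hat b_t$ over $m$ fresh draws of $\varepsilon_{>t}$. By subadditivity, a single draw is bounded in absolute value by $1$ and by $3B$, respectively. Hence $\mathbb E|\hat a_t-a_t|+\mathbb E|\hat b_t-b_t|\le4B/\sqrt m$.

Let $p_t$ minimize $\frac12\hat a_tp^2-\hat b_tp$ over $[0,1]$. First-order optimality gives $(p_t-y)(\hat a_tp_t-\hat b_t)\le0$ for every $y\in[0,1]$. Summing over the rounds and using (11),

$$\mathbb EU_m\le U_0+4B\sqrt m\le C\Gamma .$$

By (10), for all $f\in\mathcal F$ and $r\in\mathcal G$,

$$\sum_tr(x_t)\big[(p_t-y_t)^2-(f(x_t)-y_t)^2\big]\le2\sum_tr(x_t)(p_t-y_t)(p_t-f(x_t))\le2U_m.\tag{12}$$

*Step 3: the learned pair.* Draw all the random signs once and store them. Let $g_t(x)$ be the prediction in round $t$ when the game is played on $S_1$ with $X_t$ replaced by $x$. This prediction does not use $Y_t$. Set $\hat f=\frac1m\sum_tg_t$.

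Replacing $(X_t,Y_t)$ by an independent test pair preserves the law of the sample. Therefore $\mathbb EL_0(g_t,r)=\mathbb E[r(X_t)(p_t-Y_t)^2]$. Convexity and (12) give, for all fixed $f\in\mathcal F$ and $r\in\mathcal G$,

$$\mathbb EL_c(\hat f,r)\le L_c(f,r)+C\Gamma/m .$$

Finally, one oracle call minimizes the empirical loss of $(\hat f,r)$ on $S_3$ over $r\in\mathcal G$. As in (8), this adds at most $C\sqrt{d/m}$.

One value of $\hat f$ takes $m$ games, each with at most $m$ rounds, and each round takes $O(5^qm^2)$ calls. Training and one test point need $m+1$ values, so the total is $O(5^qm^5)$ calls. ∎

### D.2 Proof of Theorem 3(b)

*Step 1: the instance.* Put

$$q=\log Q,\qquad l=\lfloor d/10\rfloor,\qquad k=\big\lceil40B\sqrt{nq/d}\,\big\rceil,\qquad a=\frac B{2\sqrt k}.$$

For large $C_0$, the hypotheses imply that $d$ is large, that $Q\ge32$, and that

$$B^2\le k\le80B\sqrt{nq/d}\le n/d .$$

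In particular $a\le1/2$. Let $X$ be uniform on a set $\mathcal X$ made of $k$ rows with $16n^2$ points each. Let $j(x)$ be the row of $x$, and let $K(x,x')=\frac12+\frac12\mathbf 1\{j(x)=j(x')\}$.

Draw independent uniform signs $\xi(x)$ for the points and $\omega_j$ for the rows. Let $Y\in\{0,1\}$ have conditional mean $\frac12+a\xi(x)$, and set

$$s^\circ(x)=\omega_{j(x)}\xi(x),\qquad r^\circ=\frac{1+s^\circ}2,\qquad f^\circ(x)=\frac12+a\omega_{j(x)}.$$

The squared norm of $f^\circ$ is at most $\frac12+2ka^2\le B^2$, so $f^\circ\in\mathcal F$.

Take $\Sigma$ from Lemma 2 with $N=|\mathcal X|\le16n^3$, and let $\mathcal G=\{(1+s)/2:s\in\Sigma\cup\{s^\circ\}\}$. Since $\log n\le d/C_0$, we have $\log_2|\mathcal G|\le d$. So $\mathcal G$ has VC dimension at most $d$.

A query amounts to a vector $u\in\mathbb R^{\mathcal X}$. The oracle returns the rejector of the first maximizer of $\langle u,s\rangle$ in $\Sigma$, unless $s^\circ$ is strictly better, in which case it returns $r^\circ$.

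At $c=1/4$, a pair $(f,r)$ has conditional loss

$$\tfrac14+z^2-2a\xi(x)z\ \ge\ \tfrac14-a^2,\qquad\text{where } z=r(x)\big(f(x)-\tfrac12\big).\tag{13}$$

The pair $(f^\circ,r^\circ)$ attains the lower bound wherever it accepts. Its loss, averaged over the instance, is therefore $\frac14-\frac{a^2}2$.

*Step 2: the posterior.* Let $\mathcal H$ consist of the training data, the test feature $X$ and the learner's coins. Call $\mathcal H$ *good* if the $n+1$ features are distinct and every row contains at most $2n/k$ training points. By a union bound and the Chernoff bound, $\mathcal H$ fails to be good with probability at most $\frac1{16}+ke^{-n/(3k)}\le\frac18$.

Condition on a good $\mathcal H$. The signs $\xi(x)$ are independent, with means $b_x=\pm2a$ at training points and $b_x=0$ elsewhere. The law of the data does not involve $\omega$, so $\omega$ remains uniform and independent of $\xi$. Apply Hoeffding's lemma to $\xi$ and then to $\omega$, and use Cauchy–Schwarz within each row:

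$$\mathbb E\big[e^{\langle u,s^\circ\rangle}\mid\mathcal H\big]\le\exp\Big\{\frac{\|u\|^2}2+\frac12\sum_j\Big(\sum_{x:\,j(x)=j}u_xb_x\Big)^2\Big\}\le e^{V\|u\|^2/2}.$$

Here $V=1+8a^2n/k\le1+d/(800q)$. For large $C_0$, we have $16qV\le16q+d/50\le l$.

*Step 3: the oracle rarely reveals $r^\circ$.* Simulate the learner with the oracle for $\Sigma$ alone. Its queries are functions of $\mathcal H$, and so is its value $z_0$ in (13) at the test point. Let $E$ be the event that $s^\circ$ is not strictly better than all of $\Sigma$ on any of these queries. On $E$, the real and simulated runs coincide. By Lemma 2,

$$\eta:=\mathbb P(E^c\mid\mathcal H)\le2Qe^{-l/(8V)}\le2/Q\le1/16 .$$

Since $\mathbb E[\xi(X)\mid\mathcal H]=0$, we have $|\mathbb E[\xi(X)\mathbf 1_E\mid\mathcal H]|\le\eta$. By (13), the learner's expected loss given a good $\mathcal H$ is at least

$$\tfrac14+(1-\eta)z_0^2-2a\eta|z_0|-a^2\eta\ \ge\ \tfrac14-2a^2\eta\ \ge\ \tfrac14-\tfrac{a^2}8 .$$

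When $\mathcal H$ is not good, the expected loss is at least $\frac14-a^2$. The overall expected loss is thus at least $\frac14-\frac{a^2}4$. Comparing with $(f^\circ,r^\circ)$, the average regret is at least

$$\frac{a^2}4=\frac{B^2}{16k}\ge\frac B{1280}\sqrt{\frac d{nq}} .$$

Some instance attains at least this average. ∎

## Appendix E. Proofs of Section 6

### E.1 Proof of Proposition 3

We adapt the plug-in analysis of Audibert and Tsybakov (2007), using the fact that regression bias can only raise the conditional risk.

Put $\delta=h^s$. There are at most $C'h^{-D}$ cells. Each cell $I$ has probability $\pi_I\ge\mu(h/3)^D$, so $m\pi_I\ge\kappa\delta^{-2}$. The oscillation of $\sigma^2$ on a cell is at most $C'\delta$.

Let $r^\circ$ accept exactly the cells contained in $\{\sigma^2\le c\}$. Then $r^\circ\le r^*$, and $|\sigma^2-c|\le C'\delta$ wherever the two differ. Put $W=\mathbb E_X[r^\circ(\hat f-f^*)^2]$. By (2), (3) and the finite case of Proposition 2,

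$$\mathcal E_c(\hat f,r^\circ)\le W+C'\delta^{1+\alpha},\qquad\mathbb EW\le\inf_{f\in\mathcal F}\mathbb E[r^*(f-f^*)^2]+\rho_m(\mathcal F)+C'\delta^2.\tag{14}$$

Condition on $\hat f$. Let $v_I$ and $b_I\ge0$ be the conditional means on $I$ of $\sigma^2-c$ and $(\hat f-f^*)^2$, and let $z_I=v_I+b_I$. Then

$$L_c(\hat f,\hat r_c)-L_c(\hat f,r^\circ)=\sum_I\pi_Iz_I\big(\hat r_c(I)-r^\circ(I)\big).$$

A term can be positive only if $\hat r_c$ misjudges the sign of $z_I$. By Bernstein's inequality, this has probability at most $e^{-m\pi_Iz_I^2/4}$. The expected term is therefore at most both $\pi_I|z_I|$ and $C'\pi_I\delta e^{-2|z_I|/\delta}$. A positive term also requires one of two cases.

- $r^\circ(I)=0$ and $z_I>0$. Then $v_I\ge-C'\delta$ and $z_I\ge v_I$, so $|z_I|\ge|v_I|-C'\delta$.
- $r^\circ(I)=1$ and $z_I<0$. Then $|z_I|=|v_I|-b_I$, so either $|z_I|\ge|v_I|/2$ or $|z_I|\le b_I$.

Each expected term is thus at most $\pi_Ir^\circ(I)b_I+C'\pi_I\delta e^{-|v_I|/\delta}$. By the oscillation bound and (3), the sum is at most

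$$W+C'\delta\,\mathbb Ee^{-|\sigma^2(X)-c|/\delta}\le W+C'\delta^{1+\alpha}.$$

Combining this with (14) and $\delta^2\le\delta^{1+\alpha}$ proves the first claim.

For the second claim, let $\mathcal F$ be a uniform $\epsilon$-net of the $[0,1]$-valued functions in the Hölder ball. The Kolmogorov–Tikhomirov entropy bound allows $\log|\mathcal F|\le C'\epsilon^{-D/\beta}$. Use $\rho_m(\mathcal F)\le2\log|\mathcal F|/m$ and take $\epsilon=m^{-\beta/(2\beta+D)}$. ∎

### E.2 Proof of Proposition 4

Fix a feasible pair $(f,r)$, and let $\pi=\mathbb P_X(\tilde r=0)$. By symmetrization and Lemma 1(b), the criterion defining $\tilde r$ has expected uniform deviation at most $C\sqrt{d/m}$ from its population value. Compare $\tilde r$ with the representative $r'$ of $r$. Proposition 2 and Lemma 1(a) give

$$\mathbb E\big[L_0(\hat f,\tilde r)+(\pi-\gamma)_+\big]\le L_0(f,r)+\rho_m(\mathcal F)+C\sqrt{d/m}.\tag{15}$$

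Given $\tilde r$, the count $T$ is binomial with parameters $m$ and $\pi$. Hence $\mathbb E[\pi/\tilde\pi\mid\tilde r]=1-(1-\pi)^{m+1}\le1$, and the rejection probability is at most $\gamma\,\mathbb E[\pi/\tilde\pi]\le\gamma$.

The rejections that are not carried out increase the machine loss by at most

$$\pi(1-\gamma/\tilde\pi)_+\le(\pi-\gamma)_++2|\pi-\tilde\pi| .$$

Since $\mathbb E|\pi-\tilde\pi|\le C/\sqrt m$, the claim follows from (15). ∎
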